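# LARGE DEVIATIONS ALLOCATIONS IN ORDINAL OPTIMIZATION WHEN THE RATE FUNCTION IS ZERO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The large deviations estimator of the optimal budget allocation in ordinal optimization is computed from empirical moment generating functions. We ask what it does for heavy-tailed populations, where the decay rate it is designed to maximize is zero for every allocation. We assume finite means, and that the quantile functions of the tails responsible for false selection are asymptotically nonnegative multiples of one regularly varying function, of index $\xi\in[0,1)$. If $\xi=0$, as for Weibull and lognormal tails, the estimator nevertheless has the same limit as the static allocations that minimize the exact probability of false selection. For power tails ($\xi>0$) it converges in distribution to that limit reweighted by independent Fréchet variables, and is inconsistent unless a single population has the dominant tail. A median of estimates from separate groups of samples is consistent in both cases. With sufficiently large groups it gives a two-stage procedure that eventually matches the best static allocation, using an arbitrarily small proportion of extra budget.

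## 1 INTRODUCTION

Consider $d$ populations with unknown means, each of which can be simulated. In ordinal optimization a sampling budget is divided among them, and the population with the lowest sample mean is declared best. Chen et al. (2000) showed how to divide the budget under a Gaussian approximation. Glynn and Juneja (2004) treated general light-tailed distributions by maximizing the exponential decay rate $h(p)$ of the probability of false selection over the vector $p$ of budget fractions. They estimated the maximizer by substituting empirical moment generating functions for the true ones, and showed that the resulting estimator $p^{(n)}$ is consistent.

An empirical moment generating function is always finite. The estimator therefore returns an allocation whether or not the tails are light, and no finite sample can certify that they are. In this paper we ask what it returns when they are not. In that case $h$ vanishes identically, and one would expect the maximizer of its estimate to be noise.

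We show that the estimator is often still correct. For any populations with finite means and a relevant heavy tail, $p^{(n)}$ is asymptotically determined by $d$ random slopes, one for each empirical rate function. The slopes of the heavy-tailed populations tend to zero, but their ratios carry information. Under the comparability condition in the abstract, these are exactly the ratios needed to minimize the true probability of false selection when $\xi=0$. For power tails they remain random, and we identify their limit law. The dividing line is the one Gnedenko (1943) found for the relative stability of sample maxima.

Heavy-tailed ordinal optimization was studied by Broadie, Han and Zeevi (2007). Blanchet, Liu and Zwart (2008) obtained sharp asymptotics and optimal allocations for comparable regularly varying tails, and the power-tail case of our Theorem 2 should be regarded as theirs. For $\xi=0$ we find the optimal allocation through a comparison argument. Unlike the usual single-big-jump asymptotics (see Denisov, Dieker and Shneer 2008), it does not require subexponentiality.

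Empirical rate functions of unbounded variables have also been studied. Ben Arous, Bogachev and Molchanov (2005) and Rohwer, Angeletti and Touchette (2015) describe how the largest samples come to dominate the empirical moment generating function. Duffy and Williamson (2015) prove large deviations principles for such estimators. Glynn and Juneja (2015) show that estimated rates cannot provide confidence guarantees over unrestricted classes of unbounded distributions. These works concern the value of the rate. To our knowledge, the allocation obtained from a vanishing estimated rate has not been examined.

Throughout, selection is by sample means and the benchmark is the best static allocation. Other selection rules can do better under heavy tails, for example truncated means when moment bounds are known (Glynn and Juneja 2015). We do not give rates of convergence for $p^{(n)}$.

Section 2 gives the asymptotic form of the estimator, and Section 3 the true optimal allocation. Section 4 compares the two and contains the main result. Section 5 treats the median estimator and the two-stage procedure.

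## 2 THE ESTIMATED ALLOCATION UNDER HEAVY TAILS

### 2.1 Notation

Let $d\ge2$, and let $X_{i1},X_{i2},\dots$ be copies of $X_i$, with all samples independent. Assume that $E|X_i|<\infty$ and that the means satisfy $\mu_1<\mu_2\le\dots\le\mu_d$. Let $\Lambda_i$ be the log-moment generating function of $X_i$, and put

$$I_i(x)=\sup_\theta(\theta x-\Lambda_i(\theta)),\qquad G_j(p_1,p_j)=\inf_x\,(p_1I_1(x)+p_jI_j(x)),\qquad h(p)=\min_{j\ge2}G_j(p_1,p_j).$$

The infimum is over those $x$ at which both rate functions are finite, and is $\infty$ if there are none.

Define $I_i^{(n)}$, $G_j^{(n)}$ and $h^{(n)}$ in the same way from the empirical distributions of the first $n$ samples of each population. Here the population with the lowest sample mean $\bar X_i(n)$ takes the role of population 1. Let $p^{(n)}$ be any measurable choice of a maximizer of $h^{(n)}$ over the simplex $\{p\ge0:\sum_ip_i=1\}$.

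Theorem 2 of Glynn and Juneja (2004) states that $p^{(n)}$ converges a.s. to the maximizer of $h$, provided that this is unique and that $[\mu_1,\mu_d]$ lies in the interior of the range of each $\Lambda_i'$. We call this the *light-tailed setting*.

Only the right tail of $X_1$ and the left tails of the other populations can cause a false selection. For $j\ge2$, set

$$Y_1=X_1-\mu_1,\qquad Y_j=\mu_j-X_j,\qquad \Delta_j=\mu_j-\mu_1,\qquad \Delta_1=\Delta_2 .$$

Define $Y_{ik}$ accordingly, and let $S_i(m)=\sum_{k\le m}Y_{ik}$ and $\bar Y_i(m)=S_i(m)/m$. A variable $Y$ is *heavy-tailed* if $Ee^{\theta Y}=\infty$ for all $\theta>0$.

**Assumption 1** *At least one $Y_i$ is heavy-tailed.*

Under this assumption $I_1(\mu_j)=0$ or $I_j(\mu_1)=0$ for some $j\ge2$, so $h\equiv0$.

Let $\rho(z)=(e^z-1-z)/z$ for $z>0$, with $\rho(0)=0$. This function is increasing, and $\rho(z)\le\min(1,z)e^z$. Put

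$$L_{i,n}(t)=\log\Big(\frac1n\sum_{k\le n}e^{tY_{ik}}\Big),\qquad \psi_{i,n}(t)=\frac1n\sum_{k\le n}Y_{ik}^+\,\rho(tY_{ik}^+).$$

The *slope* $\theta_{i,n}$ is the positive solution of $\psi_{i,n}(t)=1$. It is $\infty$ if no $Y_{ik}$ with $k\le n$ is positive.

### 2.2 Determining the Form of $p^{(n)}$

The following lemma shows that $L_{i,n}(t)/t$ passes abruptly from $0$ to $\infty$ at the slope. This makes the empirical rate function nearly linear on its heavy side.

**Lemma 1** *On an event of probability one, $\theta_{i,n}\to0$ for each heavy-tailed $Y_i$, and the following hold for every $i$ and all positive $t_n\to0$, along any subsequence of $n$.*

*(a) If $\limsup t_n/\theta_{i,n}<1$, then $\psi_{i,n}(t_n)\to0$ and $L_{i,n}(t_n)/t_n\to0$.*

*(b) If $\liminf t_n/\theta_{i,n}>1$, then $L_{i,n}(t_n)/t_n\to\infty$.*

**Proof** Work on the event where the strong law of large numbers holds for $Y_i$, $|Y_i|$, $|Y_i|\mathbf 1\{|Y_i|>K\}$ and $Y_i^+\rho(Y_i^+/K)$, for all $i$ and all integers $K\ge1$. The last variable has infinite mean when $Y_i$ is heavy-tailed, which gives $\theta_{i,n}\to0$. Also, for every $t_n\to0$,

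$$\frac1n\sum_{k\le n}|Y_{ik}|\min(1,t_n|Y_{ik}|)\to0. \tag{1}$$

Fix $\lambda>1$ and let $\omega_K=\inf_{z>K}\rho(\lambda z)/\rho(z)$, so that $\omega_K\to\infty$ as $K\to\infty$. By (1), the terms with $t_nY_{ik}\le K$ contribute $o(1)$ to $\psi_{i,n}(t_n)$. Hence, for each $K$,

$$\psi_{i,n}(t_n)\le o(1)+\psi_{i,n}(\lambda t_n)/\omega_K. \tag{2}$$

In case (a), choose $\lambda$ with $\lambda t_n\le\theta_{i,n}$ eventually. Then $\psi_{i,n}(\lambda t_n)\le1$, and (2) gives $\psi_{i,n}(t_n)\to0$. In case (b), choose $\lambda$ with $\lambda\theta_{i,n}\le t_n$ eventually. Applying (2) to the sequence $\theta_{i,n}$ gives $\psi_{i,n}(t_n)\to\infty$.

Finally, $0\le e^z-1-z\le|z|\min(1,|z|)$ for $z\le0$. So (1) and $\bar Y_i(n)\to0$ give

$$\exp L_{i,n}(t_n)=1+t_n\big(\psi_{i,n}(t_n)+o(1)\big),$$

and the claims about $L_{i,n}$ follow. $\square$

**Theorem 1** *Under Assumption 1, for each $i$,*

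$$p_i^{(n)}-\frac{(\theta_{i,n}\Delta_i)^{-1}}{\sum_{l}(\theta_{l,n}\Delta_l)^{-1}}\to0\quad\text{a.s.}$$

**Proof** Fix a path in the event of Lemma 1. Population 1 eventually has the lowest sample mean, and $\theta_n=\min_i\theta_{i,n}\to0$. Consider any subsequence along which $\theta_{i,n}/\theta_n\to\tau_i\in[1,\infty]$ for all $i$ and $p^{(n)}\to\tilde p$. It suffices to show that $\tilde p_i$ is proportional to $(\tau_i\Delta_i)^{-1}$.

We first show that, for $p_1,p_j>0$,

$$G_j^{(n)}(p_1,p_j)/\theta_n\to\Delta_j\min(p_1\tau_1,p_j\tau_j). \tag{3}$$

Using $t/p_1$ and $-t/p_j$ in the suprema defining $I_1^{(n)}$ and $I_j^{(n)}$ gives

$$G_j^{(n)}(p_1,p_j)\ge t\Delta_j-p_1L_{1,n}(t/p_1)-p_jL_{j,n}(t/p_j).$$

Take $t=c\theta_n$ with $0<c<\min(p_1\tau_1,p_j\tau_j)$. By Lemma 1(a) the right side is $c\theta_n(\Delta_j+o(1))$, which proves the lower bound in (3).

For the upper bound, suppose that $\tau_1<\infty$ and take $x=\bar X_j(n)$. Then $I_j^{(n)}(x)=0$ and

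$$I_1^{(n)}(x)=\sup_{t\ge0}\,[\,t(x-\mu_1)-L_{1,n}(t)\,].$$

The bracket is concave and vanishes at $0$. For any $\lambda>1$ it is eventually negative at $\lambda\theta_{1,n}$, by Lemma 1(b). By Jensen's inequality it is at most $t(x-\bar X_1(n))$. Therefore $G_j^{(n)}\le p_1\lambda\theta_{1,n}(\Delta_j+o(1))$. If $\tau_j<\infty$, the choice $x=\bar X_1(n)$ gives the symmetric bound. This proves (3).

Since $\Delta_1=\min_{j\ge2}\Delta_j$, it follows that for every $p\in(0,\infty)^d$,

$$h^{(n)}(p)/\theta_n\to H(p):=\min_{i:\tau_i<\infty}p_i\tau_i\Delta_i .$$

The function $h^{(n)}$ is nondecreasing in each coordinate. Thus, for positive $p$ in the simplex and $\epsilon>0$, eventually

$$h^{(n)}(p)\le h^{(n)}(p^{(n)})\le h^{(n)}(\tilde p+\epsilon\mathbf 1).$$

Hence $H(p)\le H(\tilde p+\epsilon\mathbf 1)$, and by continuity $\tilde p$ maximizes $H$ over the simplex. The unique maximizer is proportional to $(\tau_i\Delta_i)^{-1}$. $\square$

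## 3 OPTIMAL ALLOCATION UNDER HEAVY TAILS

Since $h\equiv0$, we define optimality through the exact probability of false selection. For a vector $\mathbf m$ of positive integer sample sizes, this is

$$\pi(\mathbf m)=P\big(\bar Y_1(m_1)+\bar Y_j(m_j)\ge\Delta_j\text{ for some }j\ge2\big).$$

Let $\pi^*(N)$ be its minimum subject to $\sum_im_i\le N$, and let $\mathbf m^*(N)$ be any minimizer.

For $t>1$, let $U_i(t)=\inf\{x:P(Y_i>x)\le1/t\}$. A positive measurable function $U$ is regularly varying with index $\xi$ if $U(ct)/U(t)\to c^\xi$ as $t\to\infty$, for all $c>0$.

**Assumption 2** *There are a regularly varying function $U$ of index $\xi\in[0,1)$ and constants $s_i\in[0,\infty)$, not all zero, such that $U_i(t)/U(t)\to s_i$ for each $i$.*

Let $\mathcal R=\{i:s_i>0\}$ index the dominant tails. The other populations may have any lighter tails. Under Assumptions 1 and 2, each $Y_r$ with $r\in\mathcal R$ is heavy-tailed, because a multiple of $U_r$ eventually exceeds every $U_i$. When $\xi>0$ we write $\alpha=1/\xi$. Put

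$$p_i^*=\frac{s_i/\Delta_i}{\Sigma},\qquad \Sigma=\sum_l s_l/\Delta_l. \tag{4}$$

For $q\in[0,\infty)^d$, define

$$e(q)=\min_{i\in\mathcal R}\frac{q_i}{p_i^*}\quad(\xi=0),\qquad e(q)=\Big(\sum_{i\in\mathcal R}p_i^*\Big(\frac{q_i}{p_i^*}\Big)^{1-\alpha}\Big)^{1/(1-\alpha)}\quad(\xi>0),$$

with $e(q)=0$ if $q_i=0$ for some $i\in\mathcal R$. This is a weighted power mean of the ratios $q_i/p_i^*$. It is continuous, nondecreasing and homogeneous of degree one. When $\sum_iq_i\le1$, we have $e(q)\le1$, with equality only at $q=p^*$.

**Theorem 2** *Under Assumptions 1 and 2, $\mathbf m^*(N)/N\to p^*$.*

The theorem follows from a comparison of allocations, which also identifies $e(p)$ as the asymptotic budget efficiency of a positive allocation $p$.

**Proposition 1** *Let Assumptions 1 and 2 hold. Suppose that $\mathbf m/N\to q\in(0,\infty)^d$ and $\mathbf m'/N\to q'\in[0,\infty)^d$ along a sequence $N\to\infty$. If $e(q)>e(q')$, then $\limsup\pi(\mathbf m)/\pi(\mathbf m')<1$.*

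**Proof of Theorem 2** A limit point $q'\ne p^*$ of $\mathbf m^*(N)/N$ would have $e(q')<1$. Choose $q>0$ with $\sum_iq_i<1$ and $e(q)>e(q')$. Along the subsequence, the sizes $\lceil Nq_i\rceil$ would eventually be feasible and better than $\mathbf m^*(N)$, a contradiction. $\square$

We record two facts for the proof of the proposition. First, if $B$ is heavy-tailed with mean zero and $S_m^B$ is a sum of $m$ independent copies, then

$$m^{-1}\log P(S_m^B\ge ym)\to0\qquad(y>0). \tag{5}$$

This is Cramér's theorem on $\mathbb R$, which needs no exponential moments (Dembo and Zeitouni 1998, Theorem 2.2.3). The rate function of $B$ vanishes on $[0,\infty)$.

Second, define the *partner* of population $r$ to be $2$ if $r=1$, and $1$ otherwise. For $y>\Delta_r$ and all $\mathbf m$,

$$\pi(\mathbf m)\ge\kappa f(m_r),\qquad f(m):=P(\bar Y_r(m)\ge y). \tag{6}$$

Here $\kappa=\inf_mP(\bar Y_l(m)\ge\Delta_r-y)$, where $l$ is the partner of $r$. These probabilities are positive and tend to one, so $\kappa>0$. If $r\in\mathcal R$, then $Y_r$ is unbounded above and every $f(m)$ is positive.

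### 3.1 Proof of Proposition 1 for $\xi=0$

Under our assumptions $\pi$ need not have a simple asymptotic formula. The next lemma lets us compare two such probabilities without evaluating either.

**Lemma 2** *Let $A,A',B$ have mean zero, with $B$ heavy-tailed and*

$$P(A>x)+P(A'>x)=o(P(B>x))\quad\text{as }x\to\infty.$$

*Let $S^A,S^{A'},S^B$ be independent random walks with these increments. For $0<y<y'$ and $C\ge1$, as $m\to\infty$,*

$$\max_{l,l'\le Cm}P\big((S_l^A)^++(S_{l'}^{A'})^+\ge y'm\big)=o\big(P(S_m^B\ge ym)\big).$$

**Proof** Put $\eta=(y'-y)/3$ and $x=(y+\eta)m$. Fix an integer $\nu\ge1$ and let $\epsilon=1/(4C\nu)$. Choose $K>0$ so that $E[B\mid B\le K]>-\eta/2$ and

$$\max\{P(A>u),P(A'>u)\}\le\epsilon P(B>u)\qquad(u\ge K).$$

Let $J_l^A$ be the sum of those increments of $S_l^A$ that exceed $K$, and define $J^{A'}$ and $J^B$ likewise. Below, $c>0$ does not depend on $l,l',m$, and $m$ is large.

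The increments of $S^A-J^A$ are bounded above and have nonpositive mean. For some small $\theta>0$, their moment generating function at $\theta$ is therefore at most $e^{\theta\eta/(2C)}$. So $S_l^A-J_l^A$ exceeds $\eta m$ with probability at most $e^{-cm}$, and likewise for $A'$. The probability in the lemma is thus at most

$$P(J_l^A+J_{l'}^{A'}\ge x)+2e^{-cm}.$$

Each of $A\mathbf 1\{A>K\}$ and $A'\mathbf 1\{A'>K\}$ is stochastically dominated by $\chi B\mathbf 1\{B>K\}$, where $\chi$ is an independent Bernoulli$(\epsilon)$ variable. The sum of $l+l'$ independent copies of $\chi$ has mean at most $m/(2\nu)$, and exceeds $\lfloor m/\nu\rfloor$ with probability at most $e^{-cm}$. Our bound becomes

$$P(J^B_{\lfloor m/\nu\rfloor}\ge x)+3e^{-cm}.$$

Let $u_m=P(J_m^B\ge x)$. Since $J_m^B$ is at least the maximum of $\nu$ independent copies of $J^B_{\lfloor m/\nu\rfloor}$,

$$P(J^B_{\lfloor m/\nu\rfloor}\ge x)\le-\nu^{-1}\log(1-u_m).$$

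Condition on the positions and values of the increments of $S_m^B$ that exceed $K$. The others are independent, with the law of $B$ given $B\le K$, and there are at most $m$ of them. By the strong law, their sum is at least $-\eta m$ with probability at least $1/2$, whatever their number. Hence $u_m\le2P(S_m^B\ge ym)\to0$.

By (5), the ratio of the two probabilities in the lemma has upper limit at most $2/\nu$. Let $\nu\to\infty$. $\square$

When $\xi=0$, for $r\in\mathcal R$ and $a>0$,

$$as_i<s_r\quad\text{implies}\quad P(aY_i>x)=o(P(Y_r>x)). \tag{7}$$

Indeed, for any $C>1$ we have $aU_i(Ct)\le U_r(t)$ for large $t$. With $t=1/P(Y_r>x)$ this gives $aU_i(Ct)\le x$, that is, $P(aY_i>x)\le P(Y_r>x)/C$.

Since $e(q')<e(q)$, we can choose $r\in\mathcal R$, $c>q_r'$ and $\eta>0$ such that

$$a_i:=\frac{(1+\eta)^3c\Delta_r}{q_i\Delta_i}\quad\text{satisfies}\quad a_is_i<s_r\quad\text{for all }i.$$

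Put $y=(1+\eta)\Delta_r$, $y'=(1+\eta)y$ and $m=\lceil cN\rceil$, and let $f$ be as in (6). Multiply the inequality $\bar Y_1(m_1)+\bar Y_j(m_j)\ge\Delta_j$ by $y'm/\Delta_j$. Since $\Delta_j\ge\Delta_1$, for large $N$ it implies

$$(a_1S_1(m_1))^++(a_jS_j(m_j))^+\ge y'm.$$

By (7), Lemma 2 and a union bound over $j$,

$$\pi(\mathbf m)=o(f(m)). \tag{8}$$

It remains to compare $f(m)$ with $f(m_r')$, where $m'_r$ may be much smaller than $m$. Choose $\gamma>1$ with $\gamma q_r'<c$. For $\gamma k\le l\le\gamma^3k$,

$$f(l)\le P\big(\gamma^{-1/2}S_r(l)\ge\gamma^{1/2}yk\big).$$

By (7) and Lemma 2 with $A=\gamma^{-1/2}Y_r$ and $A'=0$, there is a $k_0$ such that $f(l)\le f(k)$ for all such $l$ when $k\ge k_0$. Increase $k_0$ so that $\lceil\gamma k\rceil\le\gamma^2k$ for $k\ge k_0$. Repeatedly replacing $k$ by $\lceil\gamma k\rceil$ extends $f(l)\le f(k)$ to all $l\ge\gamma k$.

Since $\min_{k<k_0}f(k)>0$, it follows that $f(m)=O(f(m_r'))$. Together with (6) and (8), this gives $\pi(\mathbf m)/\pi(\mathbf m')\to0$. $\square$

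### 3.2 Proof of Proposition 1 for $\xi>0$

This is a single-big-jump argument. We include it because some coordinates of $\mathbf m'$ may be small.

Fix $r\in\mathcal R$ and put $T(x)=s_r^{-\alpha}P(Y_r>x)$. The inversion and uniform convergence theorems for regular variation (Bingham, Goldie and Teugels 1987, Theorems 1.5.12 and 1.5.2) show that $T$ is regularly varying with index $-\alpha$. They also give, for every $i$ and $\delta>0$,

$$P(Y_i>mx)/T(m)\to(s_i/x)^\alpha\quad\text{uniformly in }x\ge\delta. \tag{9}$$

Passing to subsequences, we may assume that each $m_i'$ is constant or tends to infinity. If it is constant for some $i\in\mathcal R$, then $\pi(\mathbf m')$ is bounded away from zero by (6), while $\pi(\mathbf m)\to0$. So assume that $m_i'\to\infty$ for all $i\in\mathcal R$. Let

$$W(\mathbf m)=\sum_{i\in\mathcal R}(s_i/\Delta_i)^\alpha m_iT(m_i).$$

The function $xT(x)$ has index $1-\alpha<0$, so $W(\mathbf m)/(NT(N))\to\Sigma^\alpha e(q)^{1-\alpha}$. The same holds for $\mathbf m'$ and $q'$, with limit $\infty$ if $e(q')=0$. It therefore suffices to prove

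$$\pi(\mathbf m)\le(1+o(1))W(\mathbf m),\qquad \pi(\mathbf m')\ge(1-o(1))W(\mathbf m').$$

*Upper bound.* Fix $\eta\in(0,1)$ and $\delta>0$. A false selection falls into one of three cases.

(i) Some $Y_{ik}$ exceeds $(1-\eta)\Delta_im_i$. By (9), this has probability at most $((1-\eta)^{-\alpha}+o(1))W(\mathbf m)$.

(ii) Case (i) fails, but some $Y_{ik}$ exceeds $\delta N$. After replacing that sample by zero, we still have $\bar Y_1(m_1)+\bar Y_j(m_j)\ge\eta\Delta_1$ for some $j$. This event is independent of $Y_{ik}$ and has probability $o(1)$. Summing over $(i,k)$ gives $o(NT(N))$.

(iii) No $Y_{ik}$ exceeds $\delta N$. Then $\sum_{k\le m_i}\min(Y_{ik},\delta N)\ge\Delta_1m_i/2$ for some $i$. As in Fuk and Nagaev (1971), we apply Chernoff's bound to the truncated variables. Fix $1<\beta<\min(2,\alpha)$, and take $\theta=(\beta-1)\log N/(2\delta N)$. Then

$$Ee^{\theta\min(Y_i,\delta N)}\le1+\theta E[Y_i^-\min(1,\theta Y_i^-)]+\theta^\beta N^{(\beta-1)/2}E(Y_i^+)^\beta=1+o(\theta).$$

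The probability is thus eventually at most $N^{-c/\delta}$, with $c>0$ independent of $\delta$. For small $\delta$ this is $o(NT(N))$.

Letting $\eta\to0$ proves the upper bound.

*Lower bound.* For $i\in\mathcal R$ with partner $l$, and $k\le m_i'$, put

$$D_{ik}=\Delta_i-\bar Y_l(m_l')-(S_i(m_i')-Y_{ik})/m_i'.$$

This variable has mean $\Delta_i$ and is independent of $Y_{ik}$. As $N$ varies, these variables are uniformly integrable. Each event $F_{ik}=\{Y_{ik}>m_i'\max(D_{ik},\delta)\}$ forces a false selection.

Let $\ell$ be the tangent line to $x^{-\alpha}$ at $\Delta_i$. Then $\max(x,\delta)^{-\alpha}\ge\min(\ell(x),\delta^{-\alpha})$ for all real $x$. By (9),

$$P(F_{ik})/T(m_i')\ge s_i^\alpha\,E\min(\ell(D_{ik}),\delta^{-\alpha})-o(1).$$

As $\delta\to0$, the expectation tends to $\Delta_i^{-\alpha}$ uniformly in $N$. For fixed $\delta$, the $F_{ik}$ are contained in the independent events $\{Y_{ik}>\delta m_i'\}$. The probabilities of their pairwise intersections therefore sum to $O(W(\mathbf m')^2)=o(W(\mathbf m'))$. Bonferroni's inequality completes the proof. $\square$

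## 4 CONSISTENCY WITHOUT EXPONENTIAL MOMENTS

We can now compare the estimator with the optimum.

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $p^*$ be the optimal allocation (4).*

*(a) If $\xi=0$, then $p^{(n)}\to p^*$ in probability. If also $U(t\log t)/U(t)\to1$, the convergence is almost sure.*

*(b) If $\xi>0$, then*

$$p^{(n)}\Rightarrow\Big(\frac{p_i^*Z_i}{\sum_lp_l^*Z_l}:i\le d\Big),$$

*where the $Z_i$ are independent and $P(Z_i\le z)=\exp(-z^{-\alpha})$ for $z>0$. In this case $p^{(n)}$ is consistent if and only if exactly one $s_i$ is positive.*

**Example 1** Suppose that $-\log P(Y_i>x)\sim(x/s_i)^\gamma$ with $0<\gamma<1$. We may take $U(t)=(\log t)^{1/\gamma}$, so $p^{(n)}\to p^*$ a.s.

Consider three translates of one symmetric distribution of this kind, with $\Delta_2=1$ and $\Delta_3=10$. Then $p^*=(10,10,1)/21$. The optimal allocation for Gaussian populations with the same means and variances is about $(0.499,0.499,0.0025)$, and its efficiency $e$ is about $0.05$. The estimator's efficiency $e(p^{(n)})$ tends to one.

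**Example 2** To select the largest of several lognormal means, take $X_i=-\exp(a_i+\sigma\zeta_i)$, with $\zeta_i$ standard normal, $\sigma>0$ and $a_1>a_2\ge\dots\ge a_d$. Here $Y_1$ is bounded above, and we may take $U(t)=\exp(\sigma\sqrt{2\log t})$, $s_1=0$ and $s_j=e^{a_j}$. Again $p^{(n)}\to p^*$ a.s. The best population receives a vanishing share, and $p_j^*$ is proportional to $1/(e^{a_1-a_j}-1)$ for $j\ge2$.

**Example 3** For two translates of a Student distribution with $\alpha>1$ degrees of freedom, $p^*=(1/2,1/2)$, but

$$P(p_1^{(n)}\le u)\to\frac{u^\alpha}{u^\alpha+(1-u)^\alpha}\qquad(0<u<1).$$

For $\alpha=3$, one population is assigned more than twice the budget of the other with limiting probability $2/9$.

### 4.1 Proof of Theorem 3

By Theorem 1, only the ratios of the slopes matter. Lemmas 3 and 4 determine them. We may represent the samples as $Y_{ik}=U_i(1/V_{ik})$, with the $V_{ik}$ independent and uniform on $(0,1)$. Let $V_{i,(1)}\le\dots\le V_{i,(n)}$ be the order statistics of the first $n$, and put $Y_{i,(k)}=U_i(1/V_{i,(k)})$.

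**Lemma 3** *Let Assumptions 1 and 2 hold, and let $r\in\mathcal R$. If $\xi=0$ or $s_i=0$, then $\theta_{r,n}/\theta_{i,n}\to s_i/s_r$ in probability. If $\xi=0$ and $U(t\log t)/U(t)\to1$, the convergence is almost sure.*

**Proof** Fix $c>s_i/s_r$ and $0<\lambda<1$. For $K>0$, consider the event

$$\mathcal D_n=\{Y_{i,(k)}\le\max(K,cY_{r,(k)})\text{ for all }k\le n\}.$$

Put $t_n=\lambda\theta_{r,n}/c$. On $\mathcal D_n$,

$$\psi_{i,n}(t_n)\le K\rho(Kt_n)+c\,\psi_{r,n}(\lambda\theta_{r,n}),$$

and the right side tends to zero a.s. by Lemma 1. Hence, a.s.,

$$\theta_{r,n}/\theta_{i,n}\le c/\lambda\quad\text{for all large }n\text{ at which }\mathcal D_n\text{ occurs}. \tag{10}$$

It suffices to show that $\mathcal D_n$ occurs with high probability, or eventually a.s., for suitable $K$. The matching lower bound is trivial if $s_i=0$, and otherwise follows by exchanging $i$ and $r$.

Uniform order statistics have the joint law of $(\Gamma_k/\Gamma_{n+1}:k\le n)$, where the $\Gamma_k$ are partial sums of independent unit exponentials. Almost surely, $\Gamma_k/k$ is bounded away from $0$ and $\infty$. So for $\epsilon>0$ there is a $C$ such that, for every $n$, with probability at least $1-\epsilon$,

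$$V_{r,(k)}\le CV_{i,(k)}\quad\text{for all }k\le n. \tag{11}$$

In either case of the lemma, $U_i(t)/U_r(t/C)\to s_i/s_r$. Thus $U_i(t)\le cU_r(t/C)$ for all $t$ beyond some $t_0>C$. Then (11) implies $\mathcal D_n$ with $K=\max(1,U_i(t_0))$, which proves convergence in probability.

For almost sure convergence, let $k_n=\lceil\log^2n\rceil$. Binomial Chernoff bounds give

$$P\big(V_{i,(k)}\notin[k/(2n),2k/n]\big)\le2e^{-k/6}.$$

These probabilities are summable over $n$ and $k_n\le k\le n$. Hence, a.s. for large $n$, the inequality in (11) holds with $C=4$ for all $k\ge k_n$, and $V_{r,(k_n)}\le2k_n/n$.

The Borel–Cantelli lemma also gives $V_{in}\ge1/(n\log^2n)$ eventually, and hence $V_{i,(1)}\ge1/(n\log^2n)$ eventually. So for $k<k_n$,

$$Y_{i,(k)}\le U_i(n\log^2n),\qquad Y_{r,(k)}\ge U_r(n/(2k_n)).$$

Iterating the hypothesis on $U$, and using the monotonicity of $U_r$, gives $U_r(t\log^5t)/U_r(t)\to1$. The ratio of the two bounds therefore tends to $s_i/s_r<c$. Thus $\mathcal D_n$ occurs for all large $n$ a.s., and (10) applies. $\square$

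**Lemma 4** *Let Assumptions 1 and 2 hold with $\xi>0$. Jointly for $i\in\mathcal R$,*

$$\frac{(1-\xi)\log n}{\theta_{i,n}\,U(n)}\Rightarrow s_iZ_i .$$

**Proof** Let $M=Y_{i,(1)}$ be the largest sample. Since $nV_{i,(1)}$ converges in law to a unit exponential, $M/U(n)\Rightarrow s_iZ_i$, independently over $i$. In particular $M=n^{\xi+o_P(1)}$. It remains to show that $\theta_{i,n}M/\log n\to1-\xi$ in probability.

Put $t=\lambda(1-\xi)\log n/M$. The largest sample contributes

$$(M/n)\,\rho(tM)=n^{(\lambda-1)(1-\xi)+o_P(1)} \tag{12}$$

to $\psi_{i,n}(t)$. For $\lambda>1$ this diverges, so $P(\theta_{i,n}<t)\to1$.

Now let $0<\lambda<1$. Fix $1<\beta<\min(2,\alpha)$ and $0<\delta<\xi(\beta-1)$. The number of samples exceeding $\delta M$ is bounded in probability, because $U(n)/M$ is, and $nP(Y_i>\epsilon U(n))$ is bounded for each $\epsilon>0$. By (12), these samples contribute $o_P(1)$. Since $\rho(z)\le z^{\beta-1}e^z$, the others contribute at most

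$$t^{\beta-1}n^\delta\cdot\frac1n\sum_{k\le n}(Y_{ik}^+)^\beta=n^{\delta-\xi(\beta-1)+o_P(1)}=o_P(1).$$

Hence $P(\theta_{i,n}>t)\to1$. $\square$

**Proof of Theorem 3** For (a), substitute Lemma 3 into Theorem 1. For (b), Lemma 3 shows that the terms with $s_i=0$ in Theorem 1 are negligible, and Lemma 4 gives the joint limit of the others. The limit is nonrandom exactly when $\mathcal R$ has one element. $\square$

## 5 A MEDIAN ESTIMATOR AND A TWO-STAGE PROCEDURE

The ratio $Z_i/Z_r$ has median one for every $\alpha$. The noise in Theorem 3(b) can therefore be removed without estimating the tail index, or deciding whether the tails are heavy. We use the familiar device of taking a median over independent groups (Nemirovsky and Yudin 1983).

Let $g$ be odd. Generate $g$ groups, each with $b$ samples from every population, and let $p^{(b,1)},\dots,p^{(b,g)}$ be the corresponding estimates. Choose $\hat r$ to maximize $\sum_lp_r^{(b,l)}$ over $r$. Define $\hat p$ in the simplex by

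$$\hat p_i\ \propto\ \operatorname*{median}_{l\le g}\ p_i^{(b,l)}\big/p_{\hat r}^{(b,l)},$$

where a ratio with zero denominator is set to one.

Given $N$ and $\eta>0$, the *two-stage procedure* first computes $\hat p$, with $g$ the largest odd integer not exceeding $\eta N/(bd)$. It then draws $\lfloor N(\hat p_i+\eta/d)\rfloor$ new samples from population $i$, and selects the population with the lowest new sample mean. It uses at most $(1+2\eta)N$ samples.

**Theorem 4** *Let Assumptions 1 and 2 hold.*

*(a) For every $\epsilon>0$ there are $b_0,c,C>0$, depending on $\epsilon$ and the distributions, such that*

$$P\big(\max_i|\hat p_i-p_i^*|>\epsilon\big)\le Ce^{-cg}\quad\text{for all }b\ge b_0\text{ and odd }g.$$

*In particular, $\hat p$ is consistent as $b,g\to\infty$. The same holds in the light-tailed setting, with $p^*$ the maximizer of $h$.*

*(b) Fix $\eta>0$. For all large $N$, the unconditional probability of false selection of the two-stage procedure is at most $\pi^*(N)$, provided that either*

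- *$b$ is a sufficiently large constant, depending on $\eta$ and the distributions; or*
- *$b=\lceil\log N\rceil$ and $\log P(Y_r>x)=o(x/\log x)$ for some $r$.*

The second choice requires no knowledge of the distributions and covers Examples 1–3.

**Proof** (a) If $p_i^*=0$, then $Ep_i^{(b)}\le1/(2d)$ for large $b$. The average share of $\hat r$ is at least $1/d$. By Hoeffding's inequality, $P(p_{\hat r}^*=0)$ is exponentially small in $g$, uniformly over large $b$.

If $p_r^*>0$ and $i\ne r$, Theorem 3 gives

$$p_i^{(b)}/p_r^{(b)}\Rightarrow(p_i^*/p_r^*)\,Z_i/Z_r.$$

Here we set $Z_i\equiv1$ when $\xi=0$. The same statement with $Z_i\equiv1$ holds in the light-tailed setting, by the theorem quoted in Section 2.1. For $\xi>0$, the variable $\log(Z_i/Z_r)$ is symmetric and has a positive density.

In every case, then, for each $\delta>0$ there is a $\gamma>0$ such that the two events

$$p_i^{(b)}/p_r^{(b)}\ge p_i^*/p_r^*+\delta,\qquad p_i^{(b)}/p_r^{(b)}\le p_i^*/p_r^*-\delta$$

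each have probability at most $1/2-\gamma$ for large $b$. By Hoeffding's inequality, the median errs by more than $\delta$ with probability at most $2e^{-2\gamma^2g}$. A union bound over $(i,r)$, with $\delta$ small, proves (a).

(b) Take $\epsilon=\eta/(2d)$ in (a), and call $\hat p$ good if $\max_i|\hat p_i-p_i^*|\le\epsilon$. Let $\mathbf m$ denote the second-stage sample sizes. Along any sequence of good values, each limit point $q$ of $\mathbf m/N$ satisfies $q_i\ge p_i^*+\epsilon$ for all $i$. Hence $q>0$ and $e(q)>1=e(p^*)$. Proposition 1, Theorem 2 and compactness give

$$\limsup_{N\to\infty}\ \sup_{\hat p\text{ good}}\ \pi(\mathbf m)/\pi^*(N)<1.$$

The second-stage samples are independent of $\hat p$. It therefore remains to check that $e^{-cg}=o(\pi^*(N))$.

If $b$ is constant, then $g$ is of order $N$. By (5) and (6) with $r\in\mathcal R$, we have $\pi^*(N)\ge\kappa\min_{m\le N}f(m)=e^{-o(N)}$, as required.

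If $b=\lceil\log N\rceil$, then $g$ is of order $N/\log N$. Use (6) with the index $r$ of the hypothesis. For $m\le N$,

$$f(m)\ge P(Y_r>2yN)\,P(S_r(m-1)\ge-ym),$$

and the last factor is bounded away from zero. Hence $\pi^*(N)\ge e^{-o(N/\log N)}$, which again suffices. $\square$

Thus, for these heavy-tailed populations, not knowing the optimal static allocation costs an arbitrarily small fraction of the budget. The reason is that the median estimator fails far less often than the sample means do. Light tails behave differently. For $d\ge3$ populations from a one-parameter natural exponential family, no procedure attains the optimal static decay rate on every instance (Goldberger 2026, extending Degenne 2023).
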